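# An Abel–Ruffini theorem for the trace-ratio problem and other trace criteria in discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Discriminant analysis asks for a $d$-dimensional subspace of $\mathbb R^m$ that maximizes a ratio of two traces. This problem is widely believed to have no closed-form solution, although one is known when the denominator matrix has a null space of dimension at least $d$. In this paper, we determine when a closed form exists. A closed form of order $q$ is a finite formula, valid on some open set of inputs, built from arithmetic, radicals, exponentials, logarithms, integrals and any number of eigenproblems of order at most $q$. There are three contributions. First, let $2\le d<m$, let the total scatter matrix be nonsingular, and let the denominator be regularized or have nullity less than $d$. We prove that, as a function of the data, the optimal ratio has the full symmetric Galois group of degree $N=\binom md-\binom{m-r}{d}$, where $r$ is the generic rank of the numerator matrix. For $N\ge5$, the least order of a closed form is exactly $N$. Second, we consider all analytic criteria in finitely many traces whose gradient direction is algebraic. For $2\le d\le m-2$, stationary subspaces at which the gradient is nonzero have a closed form of order below $\binom md$ only if this direction is constant. Third, on almost all integer inputs, algorithms that use arithmetic and eigenproblems of a fixed order below $N$, with $N\ge 5$, need $\Omega(\log\log(1/\varepsilon))$ operations to reach accuracy $\varepsilon$.

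**Keywords** Trace-ratio problem · Closed-form solution · Class-specific discriminant analysis · Galois group · Additive compound matrix

## 1 Introduction

Linear discriminant analysis (LDA) and its class-specific and kernel variants (Goudelis et al., 2007) look for a projection under which one scatter matrix is large and another is small. The natural objective is the ratio of the two projected traces. It is often replaced by the ratio-trace objective, which is a different criterion but needs only one generalized eigenproblem. Otherwise, one runs an iteration that solves an eigenproblem in every step (Wang et al., 2007; Jia et al., 2009; Zhang et al., 2010; Ngo et al., 2012; Ferrandi et al., 2024).

Both practices are justified by saying that the trace-ratio problem has no closed-form solution; see, for instance, Wang et al. (2007) and Ferrandi et al. (2022). However, Shi and Wu (2021) found a closed form for undersampled data. Li and Wu (2022, Sect. 3.2) contrast this with the long-held belief, and use it to solve the eigenanalysis step of class-specific kernel spectral regression without iteration. One would like to know how far such formulas extend. We know of no proof of the belief in any regime, nor of a precise statement of it. Unsolvability by radicals would not be enough, because in this field an eigendecomposition counts as a closed form.

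We therefore allow any finite number of eigenproblems, each of which may depend on all earlier results, and ask how large they have to be. Our answer has three parts.

First, under conditions (2) and (3) below, we find the Galois group of the trace-ratio problem for all ranks of the scatter matrices, with or without regularization (Theorems 3.2 and 3.3). The least possible order is an explicit number $N\ge\binom{m-1}{d-1}$, provided $N\ge5$. So the null space condition of Shi and Wu is a sharp boundary, and their kind of formula does not survive regularization.

Second, we show that another way of combining the traces does not help (Theorem 4.1). Within a class that contains all smooth algebraic criteria, and for $2\le d\le m-2$, only criteria with a constant gradient direction admit a closed form of order below $\binom md$. The trace difference of Li et al. (2006) is of this kind.

Third, for almost all integer data and $N\ge5$, we show that eigensolvers of order below $N$ cannot improve on the doubly exponential convergence of the usual iteration (Theorem 5.1).

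Several tools are borrowed. Galois theory was applied to optimization by Bajaj (1988), and algebraic degrees of semidefinite programs were computed by Nie et al. (2010). The closest work in method is Bannister et al. (2015), who rule out exact graph drawing algorithms that use polynomial roots of bounded degree. Our notion of closed form comes from Liouville theory (Khovanskii, 2014). Representing sums of eigenvalues by additive compounds is classical (Fiedler, 1974; Sanyal et al., 2011), as is computing Galois groups by monodromy (Harris, 1979). A $\log\log(1/\varepsilon)$ lower bound for root finding by arithmetic alone is due to Renegar (1987).

Section 2 describes the problem and defines closed forms. Section 3 computes the Galois group, Sect. 4 treats general trace criteria, and Sect. 5 treats integer data. Examples and concluding remarks follow in Sects. 6 and 7. Table 1 collects the notation.

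**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $m,\ d$ | Dimensions of the data and of the discriminant subspace |
| $P=WW^T$ | Orthogonal projector onto the discriminant subspace |
| $L^{[d]}$ | The $d$-th additive compound of a matrix $L$ |
| $\mathfrak S_N,\ \mathfrak A_N$ | Symmetric and alternating groups of degree $N$ |
| $\mathbb C(x)$ | Field of rational functions in the entries of $x$ |
| $\mathrm{Gal}(y/\mathbb F)$ | Galois group of the normal closure of $\mathbb F(y)$ over $\mathbb F$ |
| $\binom jd$ | Binomial coefficient, taken to be zero for $j<d$ |

## 2 The trace-ratio problem and closed-form solutions

Let $X\in\mathbb R^{m\times n_A}$ and $Y\in\mathbb R^{m\times n_B}$, and fix a regularization parameter $\alpha\ge0$. The trace-ratio problem is

$$\rho^*=\max_{W\in\mathbb R^{m\times d},\ W^TW=I}\ \frac{\operatorname{tr}(W^TAW)}{\operatorname{tr}(W^TBW)},\qquad A=XX^T,\quad B=YY^T+\alpha I. \tag{1}$$

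In class-specific discriminant analysis there are $n_1$ client samples and $n_2$ impostor samples, with $n=n_1+n_2$. The columns of $X$ are the impostor samples minus the client mean. The matrix $Y$ is the client data matrix times an orthonormal basis of the vectors in $\mathbb R^{n_1}$ with zero sum. Thus $n_A=n_2$ and $n_B=n_1-1$. For LDA with $s$ classes, a similar change of basis gives $n_A=s-1$ and $n_B=n-s$. In both models, $X$, $Y$ and one mean vector together form an invertible linear function of the samples.

We assume that

$$2\le d\le m-1,\qquad n_A,n_B\ge1,\qquad n_A+n_B\ge m. \tag{2}$$

The case $d=1$ is a generalized eigenproblem, and $d=m$ is trivial. The last inequality says that $XX^T+YY^T$ is generically nonsingular, as it is after the usual removal of the null space of the total scatter matrix.

If $B$ has nullity at least $d$, the denominator in (1) can be made zero, and a basis of a $d$-dimensional subspace of the null space is a solution. This is the closed form of Shi and Wu (2021). For generic data, the remaining case is

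$$\alpha>0\qquad\text{or}\qquad m-n_B<d. \tag{3}$$

For an open ball $U\subset\mathbb R^p$ with coordinates $x$, let $\mathscr M(U)$ be the field of fractions of the complex-valued real-analytic functions on $U$.

**Definition 2.1** A function has a *closed form of order $q$* on $U$ if it lies in the last field of a tower
$$\mathbb C(x)=\mathbb F_0\subset\mathbb F_1\subset\dots\subset\mathbb F_e\subset\mathscr M(U),\qquad \mathbb F_i=\mathbb F_{i-1}(u_i),$$
in which each $u_i$ satisfies one of the following conditions.

- (C1) It is a root of a nonzero polynomial over $\mathbb F_{i-1}$ of degree at most $q$.
- (C2) All partial derivatives $\partial_ju_i$ lie in $\mathbb F_{i-1}$.
- (C3) It is nonzero, and all quotients $\partial_ju_i/u_i$ lie in $\mathbb F_{i-1}$.

A matrix has such a closed form if its entries do.

**Remark 1** Condition (C2) provides logarithms and integrals, and (C3) provides exponentials and all radicals. Hence linear systems, pseudoinverses, and QR and Cholesky factorizations of any size are allowed. Condition (C1) provides standard and generalized eigenproblems and singular value decompositions of order at most $q$. Real and imaginary parts are available, since a tower can be followed by its complex conjugate.

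Branches and loops add nothing. Suppose that an algorithm uses these operations and sign tests, and halts on every input in a ball. At each step we can pass to a smaller closed ball on which the new quantity is analytic, or on which the test has a constant outcome. This process ends, for otherwise the algorithm would not halt at a common point of the balls. On the last ball, the output has a closed form.

A finite group *involves* $\mathfrak A_N$ if $\mathfrak A_N$ is a quotient of one of its subgroups. For $N\ge5$ the group $\mathfrak A_N$ is simple, so the groups that do not involve it are closed under subgroups, quotients and extensions. The following lemma is classical in substance, and we include its proof.

**Lemma 2.2** *Let $N\ge5$ and $q<N$.*

*(i) Let $\mathbb K_0\subset\dots\subset\mathbb K_e$ be fields of characteristic zero, where each extension is cyclic or has degree at most $q$. Then the Galois group of the normal closure of $\mathbb K_e/\mathbb K_0$ does not involve $\mathfrak A_N$.*

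*(ii) If a finite tuple $y$ is algebraic over $\mathbb C(x)$ and has a closed form of order $q$, then $\mathrm{Gal}(y/\mathbb C(x))$ does not involve $\mathfrak A_N$.*

*Proof* (i) Let $\mathbb E_i$ be the normal closure of $\mathbb K_i/\mathbb K_0$. The group of $\mathbb E_i/\mathbb E_{i-1}$ embeds in a product of cyclic groups and copies of $\mathfrak S_q$. None of these involves $\mathfrak A_N$, since $q!<N!/2$.

(ii) Each $\mathbb F_i$ is closed under differentiation. Suppose that $u_i$ is algebraic of degree $j$ over $\mathbb F_{i-1}$. Derivations extend uniquely to algebraic extensions and commute with conjugation. So in case (C2) the function $u_i-\operatorname{Tr}(u_i)/j$ is constant, and in case (C3) the function $u_i^j/\operatorname{Norm}(u_i)$ is constant. Every step of the tower is therefore purely transcendental, cyclic, or of degree at most $q$.

Let $\mathbb K_i$ consist of the elements of $\mathbb F_i$ that are algebraic over $\mathbb F_0$. A transcendental step gives $\mathbb K_i=\mathbb K_{i-1}$. In a finite step, the minimal polynomial over $\mathbb F_{i-1}$ of an element of $\mathbb K_i$ has coefficients in $\mathbb K_{i-1}$. The primitive element theorem then gives $[\mathbb K_i:\mathbb K_{i-1}]\le[\mathbb F_i:\mathbb F_{i-1}]$. In a cyclic step, the group preserves $\mathbb K_i$ and its fixed field there is $\mathbb K_{i-1}$, so $\mathbb K_i/\mathbb K_{i-1}$ is cyclic. Since $y$ lies in $\mathbb K_e$, part (i) applies. □

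## 3 On the Galois group of the trace-ratio problem

In this section, we assume (2) and (3) and put

$$N=\binom md-\binom{m-n_A}{d}. \tag{4}$$

We first construct a closed form of order $N$, and then show that the order cannot be lowered.

### 3.1 A closed form of order $N$

The additive compound of an $m\times m$ matrix $L$ acts on the $d$-th exterior power by
$$L^{[d]}(v_1\wedge\dots\wedge v_d)=\sum_{i=1}^d v_1\wedge\dots\wedge Lv_i\wedge\dots\wedge v_d .$$
It is linear in $L$, and it is symmetric when $L$ is. Its eigenvalues are the sums $\sum_{i\in S}\lambda_i(L)$ over the $d$-subsets $S$ of $\{1,\dots,m\}$. If $W$ has orthonormal columns and $w$ is their exterior product, then $w^TL^{[d]}w=\operatorname{tr}(W^TLW)$.

**Lemma 3.1** *There is a monic polynomial $\chi$ of degree $N$ over $\mathbb C(X,Y)$ such that*
$$\det\big(\rho B^{[d]}-A^{[d]}\big)=\det\big(B^{[d]}\big)\,\rho^{\binom md-N}\chi(\rho). \tag{5}$$
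*For real inputs with $A\ne0$ and $\det B^{[d]}\neq0$, the largest root of $\chi$ is $\rho^*$. If this root is simple, the optimal projector $P$ is unique, and for every matrix $L$,*
$$\operatorname{tr}(PL)=\frac{\operatorname{tr}(RL^{[d]})}{\operatorname{tr}R},\qquad R=\operatorname{adj}\big(\rho^*B^{[d]}-A^{[d]}\big). \tag{6}$$

*Proof* Let $X$ and $Y$ be real and of full rank. By (3), $B^{[d]}$ is positive definite. The matrix $A^{[d]}$ is positive semidefinite with nullity $\binom{m-n_A}d$, so zero is a root of the determinant with this multiplicity. Such inputs form an open set, which gives the identity (5).

By Ky Fan's principle,
$$\lambda_{\max}\big(A^{[d]}-\rho B^{[d]}\big)=\max_{W^TW=I}\operatorname{tr}\big(W^T(A-\rho B)W\big).$$
This is zero at $\rho=\rho^*>0$ and negative for $\rho>\rho^*$. Hence $\rho^*$ is the largest root. The exterior product $w$ of an optimal $W$ lies in the kernel of the positive semidefinite matrix $\rho^*B^{[d]}-A^{[d]}$. If the root is simple, this kernel is a line, so $ww^T=R/\operatorname{tr}R$ and (6) follows. □

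### 3.2 No closed form has lower order

**Theorem 3.2** *Under (2) and (3), the Galois group of $\chi$ over $\mathbb C(X,Y)$ is $\mathfrak S_N$.*

*Proof* Let $\mathscr X$ be the set of complex pairs $(X,Y)$ for which $\det B^{[d]}\ne0$ and $\chi$ has $N$ distinct roots. Analytic continuation of the roots along a loop in $\mathscr X$ gives an element of the Galois group. We construct loops, all with the same base point, that give enough transpositions. We only use inputs whose columns after the $m$-th are zero, so we may assume $n_A,n_B\le m$.

*First, we choose the base point.* Let
$$I_A=\{1,\dots,n_A\},\qquad I_B=\{m-n_B+1,\dots,m\}.$$
By (2), these sets cover $\{1,\dots,m\}$. Choose $a_l>0$ for $l\in I_A$ and $b_l>\alpha$ for $l\in I_B$. Set $a_l=0$ for $l\notin I_A$ and $b_l=\alpha$ for $l\notin I_B$. Let the columns of $X$ be $\sqrt{a_l}\,e_l$ for $l\in I_A$, and those of $Y$ be $\sqrt{b_l-\alpha}\,e_l$ for $l\in I_B$. Then $A=\operatorname{diag}(a_l)$ and $B=\operatorname{diag}(b_l)$.

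Write $a(S)=\sum_{l\in S}a_l$, and define $b(S)$ likewise. By (3), $b(S)>0$ for every $d$-subset. Let $\mathscr S$ be the family of the $N$ subsets of size $d$ that meet $I_A$. The roots of $\chi$ are
$$\rho_S=a(S)/b(S),\qquad S\in\mathscr S.$$
As a function of the parameters, $\rho_S$ determines $S\cap I_A$ and $S\cap I_B$, and hence $S$.

We will impose finitely many conditions, each saying that a nonzero analytic function of the parameters does not vanish. They can all be met at once. To begin with, we require that the $\rho_S$ are distinct, that the $a_l$ with $l\in I_A$ are distinct, and that different subsets of $I_B$ of equal size have different $b$-sums. The base point then lies in $\mathscr X$, and its roots are labelled by $\mathscr S$.

*Second, we rotate in a coordinate plane.* Call a pair $\{i,j\}$ *admissible* if it meets both $I_A$ and $I_B$. Then $(a_i-a_j)(b_i-b_j)\ne0$. Rotate $X$ in the $(i,j)$-plane through a complex angle $\theta$, keep $Y$ fixed, and put
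$$w=(a_i-a_j)(b_i-b_j)\sin^2\theta .$$
Now $A-\rho B$ is diagonal apart from one $2\times2$ block, and the determinant (5) factors accordingly. A subset containing both or neither of $i,j$ contributes a linear factor that does not depend on $\theta$. For each $(d-1)$-set $T$ disjoint from $\{i,j\}$, the sets $S=T\cup\{i\}$ and $S'=T\cup\{j\}$ together contribute the determinant of the block shifted by $(a(T)-\rho b(T))I_2$. This equals
$$g_T(\rho)=\big(a(S)-\rho b(S)\big)\big(a(S')-\rho b(S')\big)-w\rho .$$
The discriminant of $g_T$ is $(w-w_T^+)(w-w_T^-)$, where
$$w_T^\pm=-\Big(\sqrt{a(S)b(S')}\pm\sqrt{a(S')b(S)}\Big)^2 .$$

Fix $T$ with $S,S'\in\mathscr S$. Then $w_T^+\ne w_T^-$ and $w_T^+\neq0$. Moreover,
$$(a_i-a_j)(b_i-b_j)-w_T^+=\Big(\sqrt{a(S)b(S)}+\sqrt{a(S')b(S')}\Big)^2>0 .$$
Choose $\theta_T\in\mathbb C$ at which $w=w_T^+$. We have just seen that $\sin^2\theta_T\notin\{0,1\}$, so the discriminant of $g_T$ has a simple zero at $\theta_T$.

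For any other set $T'$, take $l\in T\setminus T'$. The number $w_T^+$ is strictly monotone in $a_l$ if $l\in I_A$, and in $b_l$ if $l\in I_B$. The numbers $w_{T'}^\pm$ depend on neither. We may thus require $w_T^+\ne w_{T'}^\pm$, so that the roots of all other factors are single-valued near $\theta_T$.

The angles for which the input leaves $\mathscr X$ form a discrete set. Avoiding this set, go from $0$ to a point near $\theta_T$, circle $\theta_T$ once, and return along the same path. This loop exchanges $\rho_S$ and $\rho_{S'}$ and fixes the other roots. Hence the Galois group contains the transposition $(S\ S')$ whenever $S,S'\in\mathscr S$ differ by the exchange of an admissible pair.

*Third, let $n_A\ge2$.* Any two members of $\mathscr S$ are joined by single exchanges within $\mathscr S$: one first brings in the index $1$ and then keeps it. We show that an inadmissible exchange between $S=T\cup\{i\}$ and $S'=T\cup\{j\}$ can be replaced by two admissible ones. For $l\notin\{i,j\}$, put
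$$S''=T\cup\{l\}\ \text{ if } l\notin T,\qquad S''=(T\setminus\{l\})\cup\{i,j\}\ \text{ if } l\in T .$$
The path $S,S'',S'$ uses the pairs $\{i,l\}$ and $\{j,l\}$. There are two cases.

- Suppose $i,j\notin I_B$, so that $i,j\in I_A$. Choose $l\in I_B$, and within $T$ if possible. If $l\in T$, then $i\in S''$. Otherwise the nonempty set $T$ lies in $I_A$.
- Suppose $i,j\notin I_A$, so that $i,j\in I_B$. Choose $l\in I_A$, and outside $T$ if possible. If $l\notin T$, then $l\in S''$. Otherwise $I_A\subset T$, and $S''$ keeps another element of $I_A$.

In each case both pairs are admissible and $S''\in\mathscr S$. So our transpositions form a connected graph on $\mathscr S$, and they generate $\mathfrak S_N$.

*Finally, let $n_A=1$.* Every member of $\mathscr S$ now contains $1$, and $\{2,\dots,m\}\subset I_B$. Fix distinct $i,j\ge2$ and put $J=\{1,i,j\}$. Let the single column $x$ of $X$ vary over the complex vectors supported on $J$ with $\sigma=x^Tx\ne0$.

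Each factor of (5) combines $e$ eigenvalues of the $3\times3$ block with a $(d-e)$-set $T$ disjoint from $J$. For $e=0$ and $e=3$ the factor is linear. For $e=1$ it is $\rho^2$ times a linear factor, because $xx^T$ has rank one. The roots of these factors are single-valued.

For $e=2$, put $\beta_l=b(T)+b(J)-b_l$ and $\gamma_l=1/\beta_l$ for $l\in J$. A sum of two eigenvalues of the block is its trace minus the third. With $\rho=\sigma z$, the factor is therefore, up to sign,
$$\det\big(\sigma I_3-xx^T-\rho\operatorname{diag}(\beta_l)\big)=-\beta_1\beta_i\beta_j\,\sigma^2z\sum_{l\in J}x_l^2\prod_{l'\in J\setminus\{l\}}(z-\gamma_{l'}).$$
Set $\delta_1=\gamma_i-\gamma_j$, $\delta_i=\gamma_j-\gamma_1$ and $\delta_j=\gamma_1-\gamma_i$, all of which are nonzero. The sum on the right is a quadratic in $z$ with discriminant
$$\prod_{\pm,\pm}\Big(\sqrt{\delta_1}\,x_1\pm\sqrt{\delta_i}\,x_i\pm\sqrt{\delta_j}\,x_j\Big).$$
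It vanishes simply on four distinct planes. Each of these planes determines
$$\frac{\delta_i}{\delta_j}=\frac{b_j-b_1}{b_1-b_i}\cdot\frac{b(T)+b_1+b_j}{b(T)+b_1+b_i},$$
and hence determines $b(T)$ and $T$. So different sets $T$ have no plane in common.

A small loop around a general point of one plane, joined to the base point within this family, gives the transposition of $T\cup\{1,i\}$ and $T\cup\{1,j\}$. These transpositions again form a connected graph on $\mathscr S$. □

**Theorem 3.3** *Assume (2) and (3). In a neighbourhood of almost every input $(X,Y)$, the optimal value and an optimal matrix $W$ of (1) have a closed form of order $N$. If $N\ge5$, then neither the optimal value nor any optimal $W$ has a closed form of order $q<N$ on any ball.*

*Proof* For almost every input the roots of $\chi$ are distinct, so $\rho^*$ is locally analytic and satisfies (C1) with $q=N$. Formula (6) gives $P$, and Gram–Schmidt orthogonalization of $d$ independent columns of $P$ gives $W$.

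Conversely, a closed form for $W$ gives one for $\rho^*$. By Theorem 3.2, $\mathrm{Gal}(\rho^*/\mathbb C(X,Y))=\mathfrak S_N$, and Lemma 2.2 excludes $q<N$. □

**Corollary 3.4** *Subject to (2) and (3), Theorem 3.3 holds for LDA and for class-specific discriminant analysis, with the samples as inputs. Its assertions about $\rho^*$ also hold for the kernel versions, posed on the span of the centered feature vectors. Here $m=n-1$, and the inputs are the entries above the diagonal of a positive definite kernel matrix $K$ with unit diagonal.*

*Proof* In the linear models, the field generated by the samples is purely transcendental over $\mathbb C(X,Y)$, so the Galois group is unchanged.

In the kernel models, $Z=[X,Y]$ is square and invertible. With $G=Z^TZ$, the matrix $A-\rho B$ is similar to $\operatorname{diag}(I_{n_A},-\rho I_{n_B})G-\rho\alpha I$. Thus $\chi$ is defined over the subfield $\mathbb C(G)$ of $\mathbb C(X,Y)$, and its group there is still $\mathfrak S_N$.

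We have $G=V^TKV$, where the columns of the fixed matrix $V$ form a basis of the vectors with zero sum. A symmetric matrix $\Delta$ with $V^T\Delta V=0$ has the form $\mathbf 1v^T+v\mathbf 1^T$, so it vanishes if its diagonal does. By counting dimensions, $K\mapsto G$ is an affine bijection from the symmetric matrices with unit diagonal. Hence $\mathbb C(K)=\mathbb C(G)$. □

**Remark 2** We always have $N\ge\binom{m-1}{d-1}$, which is exponential in $m$ when $d$ is a fixed fraction of $m$. Under (2), $N\le m$ holds only if $d=m-1$ or $(n_A,d)=(1,2)$. In every other case $N>m$ and $N\ge5$. Apart from $d=1$ and the null space case, these two exceptions are the only cases in which finitely many eigenproblems of order $m$ solve (1) on an open set of inputs.

## 4 A classification of trace criteria with closed-form solutions

Many other ways of combining traces have been proposed, such as ratios with a power in the denominator (Wang et al., 2021) and sums involving trace ratios (Zhang & Li, 2014). In this section, we consider the general problem

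$$\max_{W^TW=I_d}F(t),\qquad t=\big(\operatorname{tr}(A_1P),\dots,\operatorname{tr}(A_kP)\big),\quad P=WW^T, \tag{7}$$

whose inputs are $k$ real symmetric $m\times m$ matrices. The function $F$ is nonconstant and real-analytic on a connected open set $\Omega\subset\mathbb R^k$.

We say that $F$ has *algebraic gradient direction* if every quotient $\partial_iF/\partial_jF$ with $\partial_jF\not\equiv0$ is algebraic over $\mathbb C(t)$. This covers all algebraic $F$, as well as $t_1/t_2^\theta$ for real $\theta$ and $\sum_i\log t_i$. We call $P$ a *regular stationary point* if $t\in\Omega$, $\nabla F(t)\ne0$, and

$$\sum_{i=1}^k\partial_iF(t)A_i\quad\text{commutes with }P. \tag{8}$$

Condition (8) is the first-order condition for (7), so it holds at every maximizer with $t\in\Omega$.

**Theorem 4.1** *Let $2\le d\le m-2$, and let $F$ have algebraic gradient direction.*

*(i) If $\nabla F$ is everywhere a multiple of one vector $c$, then every regular stationary point projects onto an invariant subspace of $\sum_ic_iA_i$. Where this matrix has simple eigenvalues, these projectors locally have closed forms of order $m$.*

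*(ii) Otherwise, on no ball of inputs does a closed form of order less than $\binom md$ give a regular stationary point.*

We use three standard results.

- **Bertini's theorem** (Lazarsfeld, 2004, Theorem 3.3.1). Under a dominant morphism from an irreducible variety to an affine space, the preimage of a general line is irreducible.
- **Uniform position** (Arbarello et al., 1985, Chap. III, §1). If $g(z,y)$ is an irreducible complex polynomial of total degree $D$, then $g(z,\ell_1z+\ell_0)$ has Galois group $\mathfrak S_D$ over $\mathbb C(\ell_0,\ell_1)$.
- **Residue extensions** (Serre, 1979, Chap. I, §7). Let a discrete valuation with residue characteristic zero be extended to a finite Galois extension. Then the residue extension is Galois, and its group is a quotient of a subgroup of the original group.

*Proof of Theorem 4.1* Part (i) follows from (8). For (ii), put $N=\binom md\ge6$, and suppose that such a closed form exists. After shrinking the ball and renumbering, it is analytic and its vector $t$ lies in $\Omega'=\{t\in\Omega:\partial_1F(t)\ne0\}$. Put $h_i=\partial_iF/\partial_1F$.

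*First, we show that all stationary points have the same Galois group.* Let $v=m(m+1)/2$. By a *family* we mean analytic functions $A_1,\dots,A_k,P$ on a ball such that $P$ is stationary, $t\in\Omega'$, and the $kv$ entries of $A=(A_1,\dots,A_k)$ are algebraically independent.

The Zariski closure $\Sigma$ of the graph of $h$ is irreducible, because $\Omega$ is connected. It has dimension $k$, because $h$ is algebraic. Let $P_0=\operatorname{diag}(I_d,0)$. Let $\mathscr Z_0$ be the set of complex tuples $(A,P_0,t,h)$ such that
$$(t,h)\in\Sigma,\qquad \operatorname{tr}(A_iP_0)=t_i,\qquad H=\sum_ih_iA_i\ \text{ commutes with }P_0 .$$
Since $h_1=1$, we can use $H,A_2,\dots,A_k$ as coordinates. Each of them is subject to one trace condition, and $H$ must be block diagonal. Hence $\mathscr Z_0\cong\Sigma\times\mathbb C^{kv-k-d(m-d)}$.

Let $\mathscr Z$ be the closure of the union of the conjugates of $\mathscr Z_0$ under the connected group $SO(m,\mathbb C)$. It is irreducible. The orbit of $P_0$ has dimension $d(m-d)$, so $\dim\mathscr Z=kv$.

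Every family takes values in $\mathscr Z$. The induced homomorphism from the coordinate ring of $\mathscr Z$ is injective, because its image has transcendence degree at least $kv$. So $P$ is algebraic over $\mathbb C(A)$, and the group $\Gamma=\mathrm{Gal}(P/\mathbb C(A))$ is the same for all families. By Lemma 2.2, it suffices to find one family which shows that $\Gamma$ involves $\mathfrak A_N$.

*Second, we construct two plane curves.* The homogeneous polynomial $\det L^{[d]}$ in the entries of a symmetric matrix $L$ is irreducible. Indeed, a factorization would contradict Theorem 3.2 for $n_A=n_B=m$. Since $L^{[d]}-yI=(L-yI/d)^{[d]}$, the variety $\{(L,y):\det(L^{[d]}-yI)=0\}$ is irreducible. By Bertini's theorem, the curve
$$\det\big((M_0+zC_0)^{[d]}-yI\big)=0$$
is irreducible for general symmetric $M_0,C_0$. Fix such a real pair. We may also assume that $M_0$ has simple eigenvalues, and that the numbers $\operatorname{tr}(C_0P_S)$ are distinct as $P_S$ runs over the $N$ spectral projectors of $M_0$ of rank $d$.

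Near $z=0$, the branches of this curve are the sums $f_S(z)$ of $d$ eigenvalues of $M_0+zC_0$. They are conjugate over $\mathbb C(z)$, and so are their derivatives. The derivatives are distinct, since $f_S'(0)=\operatorname{tr}(C_0P_S)$. Let $f$ be the sum of the $d$ largest eigenvalues. Then both $f$ and $f'$ have degree $N$ over $\mathbb C(z)$. Each of their graphs therefore lies on an irreducible plane curve of total degree at least $N$.

*Third, we rescale the criterion.* An invertible affine change of $t$ corresponds to replacing the $A_i$ by linear combinations of the $A_i$ and $I$. This preserves both (8) and $\mathbb C(A)$. We can thus move any point of $\Omega'$ to the origin and arrange that $\nabla F(0)$ is a multiple of $e_1$. We define the $h_i$ anew in these coordinates, so that $h_i(0)=0$ for $i\ge2$.

Introduce small scalar parameters $\mu,\nu,\xi,\epsilon$ and small symmetric matrices $E_1,\dots,E_k$. Put
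$$M=M_0+\mu I+\epsilon E_1,\qquad C=\xi C_0+\nu I+\epsilon E_2 .$$

*Case 1: at some point of $\Omega'$, the Hessian of $F$ is nonzero on the tangent space of the level set.* Take this point as the origin. After a linear change of $t_2,\dots,t_k$, we have $\kappa=\partial_2h_2(0)\ne0$. Set
$$A_1=\epsilon^2M,\qquad A_2=\epsilon C,\qquad A_i=\epsilon^2E_i\quad(i\ge3).$$
Then $\widehat H=\epsilon^{-2}\sum_ih_i(t)A_i$ is analytic in $P$ and the parameters. At $\epsilon=0$,
$$\widehat H=M+\tau C,\qquad \tau=\kappa\operatorname{tr}(CP). \tag{9}$$

*Case 2: there is no such point.* The gradient direction is not constant, so we can take as the origin a point of $\Omega'$ where its differential is nonzero. The vectors $e_j-h_je_1$ are tangent to the level sets, and the assumption says that
$$(\partial_j-h_j\partial_1)h_i=0,\qquad i,j\ge2. \tag{10}$$
In particular $\partial_jh_i(0)=0$ for $j\ge2$. After renumbering, we therefore have $\kappa=\partial_1h_2(0)\ne0$.

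By (10), $h$ is locally constant on level sets. The level set through the origin is thus locally $\{t_1=0\}$, and $h_i=t_1g_i(t)$ for $i\ge2$, with $g_i$ analytic. On the $t_2$-axis, (10) gives $\partial_2g_2=g_2^2$, so that $g_2=\kappa/(1-\kappa t_2)$ there. Set
$$A_1=\epsilon M,\qquad A_2=C,\qquad A_i=\epsilon E_i\quad(i\ge3).$$
Then $\widehat H=\epsilon^{-1}\sum_ih_i(t)A_i$ is analytic. At $\epsilon=0$,
$$\widehat H=M+\tau C,\qquad \tau=\frac{\kappa\operatorname{tr}(MP)}{1-\kappa\operatorname{tr}(CP)}. \tag{11}$$

In either case, let $\Pi(L)$ be the spectral projector for the $d$ largest eigenvalues of $L$, and consider the equation $P=\Pi(\widehat H)$ for a symmetric matrix $P$. When all parameters vanish, $\widehat H=M_0$ does not depend on $P$. The implicit function theorem therefore gives an analytic solution $P$ for small parameters, and it satisfies (8). The terms $E_i$ make the entries of $A$ algebraically independent. So we have constructed a family.

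*Finally, we specialize to $\epsilon=0$.* Put $u=(\mu,\nu,\xi,E_1,\dots,E_k)$ and $z=\xi\tau$. At $\epsilon=0$ we have $P=\Pi(M_0+zC_0)$, and hence
$$\operatorname{tr}(CP)=\xi f'(z)+d\nu,\qquad \operatorname{tr}\big((M+\tau C)P\big)=f(z)+d\mu+d\nu\tau .$$
Equations (9) and (11) become, respectively,
$$f'(z)=\frac{z}{\kappa\xi^2}-\frac{d\nu}{\xi},\qquad\qquad f(z)=\frac{1/\kappa-d\nu}{\xi}\,z-d\mu .$$
In each case $z$ is a root of $g(z,\ell_1z+\ell_0)$, where $g$ is irreducible of total degree $D\ge N$, and $\ell_0,\ell_1$ are algebraically independent. The field $\mathbb C(u)$ is obtained from $\mathbb C(\ell_0,\ell_1)$ by an extension of degree at most two, followed by a purely transcendental extension. By uniform position, $\mathrm{Gal}(z/\mathbb C(u))$ contains $\mathfrak A_D$.

The order of vanishing along $\epsilon=0$ is a discrete valuation on $\mathbb C(u,\epsilon)(P)$. Its residue field contains $z$, by (9) or (11), while the residue field of $\mathbb C(u,\epsilon)$ is $\mathbb C(u)$. The result on residue extensions shows that $\mathrm{Gal}(P/\mathbb C(u,\epsilon))$ involves $\mathfrak A_D$, and hence $\mathfrak A_N$. This group embeds in $\Gamma$, since $\mathbb C(A)\subset\mathbb C(u,\epsilon)$. This contradicts Lemma 2.2. □

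**Remark 3** The ball in Theorem 4.1 may consist of positive definite matrices. The conclusion applies to every regular stationary point, and not only to the global maximizer. The ratio-trace criterion is not of the form (7), so its closed form does not conflict with the theorem.

## 5 A lower bound for iterative methods on integer data

The preceding results concern formulas that hold on an open set. We now show that the obstruction is present in individual inputs, and we make it quantitative.

A *$q$-operation* is an arithmetic operation, a complex conjugation, or the extraction of a root of a nonzero polynomial of degree at most $q$. Its arguments, including the coefficients of the polynomial, must have been computed earlier. A computation starts from $1$, $\alpha$ and the entries of $X$ and $Y$. The operations may be chosen adaptively in any way.

**Theorem 5.1** *Assume (2) and (3), let $\alpha$ be rational, and let $N\ge5$ be given by (4). Put $p=m(n_A+n_B)$. Among the integer inputs with entries in $[-H,H]$, all but $O(H^{p-1/2}\log H)$ have the following property. There is a constant $c>0$, depending on the input, such that for $2\le q<N$ every number $y$ computed by $T$ $q$-operations satisfies*
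$$|y-\rho^*|\ge\exp\big(-c\,(q+2)^{3T}\big).$$

*Proof* The coefficients of $\chi$ lie in $\mathbb Q(X,Y)$, and its group over this field is $\mathfrak S_N$ by Theorem 3.2. By the quantitative Hilbert irreducibility theorem (Cohen, 1981), all but $O(H^{p-1/2}\log H)$ integer specializations are defined and have the same group over $\mathbb Q$. Fix such an input.

The computed numbers and their complex conjugates lie in a tower of at most $2T$ extensions of $\mathbb Q$, each of degree at most $q$. By Lemma 2.2(i), this tower does not contain $\rho^*$. So $y-\rho^*$ is a nonzero algebraic number of degree at most $Nq^{2T}$.

Let $\operatorname{ht}$ be the absolute logarithmic Weil height (Bombieri & Gubler, 2006, Chap. 1). Suppose that all numbers computed so far have height at most $\eta$, where $\eta\ge1$. Conjugation preserves height, and an arithmetic operation gives height at most $2\eta+\log2$. Cauchy's root bound, applied at every place, shows that a root has height at most $(q+1)\eta+\log2$. Hence $\operatorname{ht}(y)\le(q+2)^T\eta_0$, where $\eta_0$ depends only on the input.

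By Liouville's inequality, a nonzero algebraic number $\beta$ of degree $D$ satisfies $|\beta|\ge\exp(-D\operatorname{ht}(\beta))$. Therefore
$$-\log|y-\rho^*|\le Nq^{2T}\big((q+2)^T\eta_0+\operatorname{ht}(\rho^*)+\log2\big),$$
which gives the assertion. □

**Remark 4** On such an input, accuracy $\varepsilon$ requires
$$T\ge\frac{\log\log(1/\varepsilon)-\log c}{3\log(q+2)} .$$
The usual trace-ratio iteration is Newton's method for the sum of the $d$ largest eigenvalues of $A-\rho B$, and it converges globally (Ngo et al., 2012; Zhang et al., 2010). Here $\rho^*$ is a simple root of $\chi$, so this function is analytic near $\rho^*$ and has a nonzero derivative there. The convergence is then quadratic. For a fixed input and $m\le q<N$, the iteration thus has the optimal dependence on $\varepsilon$, up to a constant factor.

## 6 Examples

**Example 1** This example illustrates the exception $(n_A,d)=(1,2)$, which is two-class LDA with a two-dimensional subspace. Diagonalize $B=\operatorname{diag}(b_i)$, and write $A=xx^T$ in this basis. Then $A^{[2]}=QQ^T$, where $Qv=x\wedge v$. Lemma 3.1 gives
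$$\rho^*=\lambda_{\max}\big(Q^T(B^{[2]})^{-1}Q\big)=\max_{\|v\|_2=1}\ \sum_{i<j}\frac{(x_iv_j-x_jv_i)^2}{b_i+b_j}.$$
So two symmetric eigenproblems of order $m$ suffice. For $d=3$ and $m\ge5$, no finite number of them does, since the least order is then $\binom{m-1}2$.

**Example 2** Let $m=4$ and $d=2$, and take
$$A=\begin{pmatrix}1&0&1&1\\0&1&1&-1\\1&1&2&0\\1&-1&0&2\end{pmatrix},\qquad B=\operatorname{diag}(1,2,0,3).$$
Here $A$ has rank two, so $N=5$. The elementary symmetric functions of the eigenvalues of $A-\rho B$ are
$$e_1=6-6\rho,\quad e_2=9-27\rho+11\rho^2,\quad e_3=-27\rho+35\rho^2-6\rho^3,\quad e_4=17\rho^2-12\rho^3 .$$
The identity $\prod_{i<j}(\lambda_i+\lambda_j)=e_1e_2e_3-e_3^2-e_1^2e_4$ shows that $\rho^*$ is the largest root of
$$360\rho^5-2826\rho^4+8033\rho^3-10494\rho^2+6381\rho-1458 .$$
Its factorizations into irreducible polynomials modulo $7$ and $11$ are
$$3(\rho^2-2\rho+3)(\rho^3-2\rho^2-\rho-1)\qquad\text{and}\qquad 8(\rho+5)(\rho^4+2\rho^3-4).$$
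These degree patterns force irreducibility over $\mathbb Q$, and the first one yields a transposition. The Galois group is therefore $\mathfrak S_5$. Starting from rational numbers, no finite sequence of arithmetic operations, radicals and $4\times4$ eigenproblems produces $\rho^*$.

**Example 3** Consider the kernel class-specific model with the sizes of the AR experiment in Li and Wu (2022), namely $n=1900$, $n_1=19$ and $d=10$. For $\alpha=0$, the client scatter matrix has nullity $n_2=1881\ge d$ on the span of the centered features, so the null space formula applies. For any $\alpha>0$, Corollary 3.4 shows that a formula for $\rho^*$ valid on an open set of kernel matrices must have order at least
$$\binom{1899}{10}-\binom{18}{10}>10^{26}.$$

## 7 Concluding remarks

The belief that the trace-ratio problem has no closed-form solution is correct in a precise sense. Under (2) and (3), and for $N\ge5$, an exact formula needs an eigenproblem of order $N$, however many smaller ones it uses, and this order suffices. For $2\le d\le m-2$, a similar obstruction holds for every trace criterion whose gradient direction is algebraic and nonconstant.

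These results concern exact formulas and asymptotic rates. They do not make the problem hard in floating-point arithmetic, and special inputs, such as commuting scatter matrices, can still have simple solutions. We have not treated special functions outside Definition 2.1, nonsmooth criteria, or criteria with a transcendental gradient direction. It would also be interesting to classify the criteria that depend on the whole matrices $W^TA_iW$, since this class contains both the trace ratio and the ratio trace.
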